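\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Density Balancing with Arbitrary Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balancing removes locus-specific biases from Hi-C data by rescaling the contact density to have uniform marginals. The theory of kernel density balancing requires a smooth bias. We study estimation of the balanced density from $n$ reads without this requirement. When that density is $s$-H\"older and bounded away from zero, we determine the minimax $L^2$ risk up to constants for every bias, including biases with gaps and atoms. One estimator, given the smoothness class, attains this risk without knowing the bias. We then let the density grow like $|x-y|^{-\alpha}$ near the diagonal, where $0\le\alpha<1$, with correspondingly scaled smoothness. For unknown measurable biases bounded above and below, the minimax error away from the diagonal is $n^{-\min\{s/(2s+2),\,1-\alpha\}+o(1)}$. In this model, the rate for a known bias is attainable if and only if $\alpha\le(s+2)/(2s+2)$.
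\end{abstract}

\section{Introduction}
A Hi-C experiment samples pairs of genomic loci that are close together in the nucleus. Some loci are much easier to detect than others, so the observed frequencies distort the true contact map. The usual correction rescales the rows and columns of the contact matrix until their sums agree \citep{Imakaev}. \citet{Park} gave this procedure a nonparametric model, in which reads are drawn from $f(x,y)=g(x)f^*(x,y)g(y)$, the true map $f^*$ has uniform marginals, and $g$ is the bias. For positive and twice differentiable $f$, they obtain the rate $n^{-1/3}$ for estimating $g$ by balancing a kernel estimate of $f$, and $n^{-1/4}$ by balancing a histogram.

The purpose of normalization is to recover $f^*$, and the basic question is how much accuracy is lost because the bias is unknown. Three features of Hi-C data put this question outside the existing theory. First, the bias changes abruptly between neighboring restriction fragments, so $f$ is not smooth. Second, the bias vanishes on unmappable regions. Third, contacts concentrate near the diagonal according to a power law.

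In this paper, we answer the question in two models, with no smoothness assumption on the bias. In both, $f^*$ is bounded away from zero.

In the first model, $f^*$ is $s$-H\"older on the whole square and the bias is an arbitrary measure. We find the minimax risk for each known bias, up to constants, and construct an estimator that attains it without knowing the bias (Theorem~\ref{T1}). The constants do not depend on the bias. In particular, a twice continuously differentiable map is recovered at the optimal rate $n^{-1/3}$ under every measurable bias bounded above and below.

In the second model, $f^*$ may grow like $|x-y|^{-\alpha}$, the bias is bounded above and below, and the error is measured away from the diagonal. We show that the minimax exponent is $\min\{s/(2s+2),1-\alpha\}$, whereas it is $s/(2s+2)$ for a known or Lipschitz bias (Theorems~\ref{T2}--\ref{T4}). There is thus a sharp transition at $\alpha=(s+2)/(2s+2)$. Beyond it, a rough bias of any fixed amplitude hides enough short-range contacts to cause a polynomial loss in the long-range map, for every normalization method.

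\section{Density Balancing}
\subsection{Background}
Write $(v\otimes v')(x,y)=v(x)v'(y)$ and $(v\oplus v)(x,y)=v(x)+v(y)$. Following \citet{Park}, we call a symmetric density on $[0,1]^2$ with uniform marginals a symmetric and doubly stochastic density (SDSD). To \emph{balance} a symmetric function $\rho$ is to find an SDSD of the form $(v\otimes v)\rho$. \citet{Sinkhorn} solved the corresponding problem for positive matrices. The version we use is recorded in Appendix~\ref{classical}. Stability of balancing is studied by \citet{Carlier}, and scaling limits of balanced random matrices by \citet{Duan}.

In our problem the bias acts like the design distribution in regression. \citet{Fan} showed that local polynomials adapt to the design. \citet{Gaiffas} and \citet{SHZ} obtained design-dependent rates for irregular designs. Theorem~\ref{T1} is of this kind, but here no responses are observed, and the design must be separated from the signal through the marginal constraint. The effect of a rough design on the estimation of functionals is studied by \citet{Robins} and \citet{Aronow}, which are the closest precedents we know for Theorem~\ref{T3}. That theorem uses priors with matching moments, as in \citet{LNS} and \citet{WuYang}. The additional difficulty is that every map in the support of either prior must have exactly uniform marginals.

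\subsection{Applications to Hi-C data}
Hi-C biases depend on the length, GC content and mappability of individual fragments \citep{Yaffe}. The assumptions of \citet{Park} exclude such irregularity. Indeed, $g(x)=\int f(x,y)g(y)^{-1}dy$, so smoothness of $f$ forces smoothness of $g$. Power-law decay of contact frequency has been observed since the first Hi-C study \citep{LA}. That study also introduced coverage normalization, which divides each count by its row and column totals. Both of our estimators begin with a version of this step.

\section{Statistical Model}
A \emph{bias} is a Borel probability measure $\mu$ on $[0,1]$. We observe $n$ independent pairs from
\begin{equation}\label{model}
P(dx,dy)=Z^{-1}f^*(x,y)\,\mu(dx)\,\mu(dy),
\end{equation}
where $f^*$ is an SDSD and $Z$ is a normalizing constant. Unordered reads are given a random order. The model of \citet{Park} is the case $\mu(dx)\propto g(x)dx$. For $\kappa>1$, let $\mathcal G(\kappa)$ be the set of measurable $g$ with $1/\kappa\le g\le\kappa$.

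Fix $s>0$ and $L>1$, and put $\ell=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. We consider two classes of SDSDs, both subject to $f^*\ge1/L$.
\begin{enumerate}
\item[(a)] The \emph{smooth class} $\mathcal H(s,L)$ requires $\|f^*\|_{C^s}\le L$.
\item[(b)] The \emph{power-law class} $\mathcal P(s,\alpha,L)$, for $0\le\alpha<1$, requires the following for every $0<t<1$. On the triangle $\{y-x\ge t\}$, the derivatives of order $k\le\ell$ are bounded by $Lt^{-\alpha-k}$, and those of order $\ell$ have $(s-\ell)$-H\"older constant at most $Lt^{-\alpha-s}$.
\end{enumerate}
The second class contains the first. It permits features of width $t$ at distance $t$ from the diagonal.

The difficulty of a given bias is measured as follows. Dyadic intervals are half-open, except that those ending at $1$ are closed. For a dyadic interval $I$ with left endpoint $x_I$, and a dyadic square $Q=I\times J$ of side $h_Q$, set
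\[
\gamma_i(I;\mu)=\min_{p\text{ monic, }\deg p=i}\int_I p\Big(\frac{x-x_I}{|I|}\Big)^2\mu(dx),
\qquad
\gamma(Q;\mu)=\min_{i+j\le\ell}\gamma_i(I;\mu)\gamma_j(J;\mu).
\]
For $s\le1$ this is simply $\gamma(Q;\mu)=\mu(I)\mu(J)$. Call $Q$ \emph{resolved} if $nh_Q^{2s}\gamma(Q;\mu)\ge1$. If $I^+$ is the dyadic parent of $I$, a change of variable gives $\gamma_i(I^+;\mu)\ge4^{-i}\gamma_i(I;\mu)$. Hence
\begin{equation}\label{parent}
h_{Q^+}^{2s}\,\gamma(Q^+;\mu)\ge4^{s-\ell}\,h_Q^{2s}\,\gamma(Q;\mu).
\end{equation}
The maximal unresolved squares form a finite symmetric partition $\mathcal Q_n$ of $[0,1]^2$. Define
\begin{equation}\label{rate}
r_n(\mu)^2=\sum_{Q\in\mathcal Q_n}h_Q^{2s+2}.
\end{equation}

\section{Balancing Algorithms}
\subsection{Coverage-Ratio Balancing}
To see why a new estimator is needed, take $f^*=1+\psi\otimes\psi$ with $\psi(x)=x-1/2$. A product kernel estimate of $f$ has mean proportional to $(g_h\otimes g_h)(1+\psi_h\otimes\psi_h)$, where $g_h=K_h*g$ and $\psi_h=K_h*(g\psi)/g_h$. Balancing is unaffected by the factor $g_h\otimes g_h$. However, $\psi_h-\psi$ can be of order $h$ when $g$ oscillates on the scale $h$, just as for a histogram. We therefore smooth a different function.

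\begin{lemma}\label{ratio}
Let $f^*\in\mathcal H(s,L)$, let $\mu$ be any bias, and let $\nu$ be the marginal of $P$. Then $L^{-2}\mu\le\nu\le L^2\mu$. Moreover, $P$ has a density $\rho$ with respect to $\nu\otimes\nu$ that is defined on all of $[0,1]^2$, takes values in $[L^{-4},L^4]$, satisfies $\|\rho\|_{C^s}\le C(s,L)$, and balances to $f^*$.
\end{lemma}

Algorithm~\ref{A1} estimates $\rho$ locally, using the least-squares density-ratio criterion of \citet{Suzuki}, and balances the result.

\begin{algorithm}[ht]
\caption{Coverage-Ratio Balancing}\label{A1}
\begin{algorithmic}[1]
\Require $n\ge5$ reads; parameters $s,L$
\Ensure An SDSD $\widehat f$
\State Form five disjoint subsamples of size $\lfloor n/5\rfloor$. Let $\nu_1,\dots,\nu_4$ be the empirical laws of the first coordinates in the first four, and $P_5$ the empirical law of the fifth.
\State Accept a dyadic square $Q=I\times J$ if $nh_Q^{2s}\min_{i+j\le\ell}\gamma_i(I;\nu_1)\gamma_j(J;\nu_2)\ge1$.
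\State Let $\widehat\rho_Q$ minimize $\int_Qp^2\,d(\nu_3\otimes\nu_4)-2\int_Qp\,dP_5$ over polynomials of total degree at most $\ell$. If there is no unique minimizer, set $\widehat\rho_Q=1$.
\State Set $\widehat\rho(z)=\widehat\rho_Q(z)$ for the smallest accepted $Q$ containing $z$, and $\widehat\rho(z)=1$ if there is none. Truncate $\widehat\rho$ to $[L^{-4},L^4]$.
\State \Return the balanced version of $\{\widehat\rho(x,y)+\widehat\rho(y,x)\}/2$.
\end{algorithmic}
\end{algorithm}

The next lemma is the reason that no condition on $\mu$ is needed. For a product measure, the approximation error of least squares is bounded independently of the measure, even at points outside its support.

\begin{lemma}\label{design}
Let $\nu$ be a probability measure and $Q$ a dyadic square with $\gamma(Q;\nu)>0$. Let $T$ be the projection of $\rho\in C^s$ in $L^2(Q,\nu\otimes\nu)$ onto the polynomials of total degree at most $\ell$. Then $\sup_Q|T-\rho|\le C(s)\|\rho\|_{C^s}h_Q^s$.
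\end{lemma}

\subsection{Anchored Balancing}
In the power-law class, short-range contacts make the coverage ratio rough. We restore its smoothness by measuring coverage against a distant anchor. Let $A(x)=[3/4,1]$ for $x<1/2$ and $A(x)=[0,1/4]$ otherwise. Algorithm~\ref{A2} also uses finer bins near the diagonal, with width of order $\sqrt{t/n}+1/n$ at distance $t$. It does not need to know $\alpha$.

\begin{algorithm}[ht]
\caption{Anchored Balancing}\label{A2}
\begin{algorithmic}[1]
\Require $n$ reads; parameters $s,L,\kappa$
\Ensure An estimate $\widehat f$
\State Put $N=n/6$. Form three disjoint subsamples with independent Poisson$(N)$ sizes. If there are too few reads, return $\widehat f=1$.
\State Let $M(Q)$ count the reads of the first subsample in $Q$. Let $M'(I)$ and $M''(I)$ count the reads $(X,Y)$ of the second and third with $X\in I$ and $Y\in A(X)$.
\State Let $\mathcal W$ be the partition into maximal dyadic squares with $(Nh_Q)^2\le1+N\inf_Q|x-y|$. Let $R$ be the measure whose density on $Q=I\times J\in\mathcal W$ is
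\[\frac{N\,M(Q)}{(M'(I)+1)(M''(J)+1)}.\]
\State Let $V$ be the piecewise polynomials of degree at most $\ell$ on $D=2\lceil n^{1/(2s+2)}\rceil$ equal intervals, with $L^2$-orthonormal basis $(e_k)$. Let $\widehat u$ minimize
\[F(v)=\int \exp(v\oplus v)\,dR-2\int_0^1v\qquad\text{over }v\in V,\ \|v\|_\infty\le1+\log(4L\kappa^2).\]
\State \Return $\widehat f=\exp(\widehat u\oplus\widehat u)\,\widehat\rho$, where $\widehat\rho=\sum_{j,k}\big(\int e_j\otimes e_k\,dR\big)\,e_j\otimes e_k$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
Our first result says that, for smooth maps, knowing the bias improves the minimax risk by at most a constant factor, whatever the bias is.

\begin{theorem}\label{T1}
Let $s>0$ and $L>1$, and let $\widehat f$ be the output of Algorithm~\ref{A1}. There are $c,C>0$, depending only on $s$ and $L$, such that for every $n\ge5$ and every bias $\mu$,
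\[
c\,r_n(\mu)^2\le\inf_{\widetilde f}\sup_{f^*\in\mathcal H(s,L)}\E\|\widetilde f-f^*\|_2^2
\le\sup_{f^*\in\mathcal H(s,L)}\E\|\widehat f-f^*\|_2^2\le C\,r_n(\mu)^2 .
\]
The infimum is over all estimators, including those that use $\mu$. The norm is taken with respect to Lebesgue measure on $[0,1]^2$.
\end{theorem}

For the remaining results, fix $s>0$, $0\le\alpha<1$, $L>1$, $\kappa>1$ and $0<\delta<1$. Constants may depend on these parameters, and $n$ is sufficiently large. Let $\|\cdot\|_\Omega$ be the $L^2$ norm on $\Omega=\{|x-y|\ge\delta\}$, and define
\[
\mathcal R_n=\inf_{\widetilde f}\ \sup_{f^*\in\mathcal P(s,\alpha,L),\ g\in\mathcal G(\kappa)}\E\|\widetilde f-f^*\|_\Omega^2 .
\]

\begin{theorem}\label{T2}
Uniformly over $f^*\in\mathcal P(s,\alpha,L)$ and $g\in\mathcal G(\kappa)$, the output of Algorithm~\ref{A2} satisfies
\[\E\|\widehat f-f^*\|_\Omega^2\le C\big(n^{-s/(s+1)}+n^{-2(1-\alpha)}\big).\]
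\end{theorem}

The map is uniformly smooth on $\Omega$, so one might expect the second term to be avoidable. In fact its exponent cannot be improved.

\begin{theorem}\label{T3}
For every $\eta>0$ there is $c>0$ such that
\[\mathcal R_n\ge c\big(n^{-s/(s+1)}+n^{-2(1-\alpha)-\eta}\big).\]
The lower bound $cn^{-2(1-\alpha)-\eta}$ also holds for the smaller loss $\inf_{t\in\mathbb R}\|t\widetilde f-f^*\|_\Omega^2$.
\end{theorem}

The last assertion shows that the error affects the shape of the long-range map as well as its scale. The next theorem shows that the loss is caused by roughness of the unknown bias.

\begin{theorem}\label{T4}
Suppose that $g\in\mathcal G(\kappa)$ is known, or that it is unknown and has Lipschitz constant at most $\kappa$. Then the minimax value of $\E\|\widetilde f-f^*\|_\Omega^2$ over $\mathcal P(s,\alpha,L)$ is of order $n^{-s/(s+1)}$.
\end{theorem}

Combining the last three theorems locates the transition.

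\begin{corollary}
We have $\mathcal R_n^{1/2}=n^{-\min\{s/(2s+2),\,1-\alpha\}+o(1)}$. If $\alpha\le(s+2)/(2s+2)$, then $\mathcal R_n$ has the same order as the minimax risk for a known bias. Otherwise it is larger by at least a positive power of $n$.
\end{corollary}

The idea behind Theorem~\ref{T3} is as follows. If a short interval were invisible, its neighbors could have unobserved contacts with it. Since marginals are uniform, those contacts would change the normalization of the neighbors' entire rows. A bias in $\mathcal G(\kappa)$ makes no interval invisible. Lemma~\ref{moments} shows that sufficiently many slightly biased intervals have the same effect on all moments up to any fixed order. Below the scale $1/n$, the sample carries almost no information about higher moments.

Beyond the transition we determine the exponent, but not the factor $n^{o(1)}$. Both algorithms take $s$ as an input, and we do not treat adaptation to it.

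\section{Examples}
\subsection{Three Biases}
The rate \eqref{rate} is easy to evaluate. Put $h_0=n^{-1/(2s+2)}$. Constants here depend on $s$ and $\kappa$.

\emph{Rough bias.} If $g\in\mathcal G(\kappa)$, then $\gamma(Q;\mu)\asymp h_Q^2$. All squares in $\mathcal Q_n$ have side of order $h_0$, so $r_n\asymp n^{-s/(2s+2)}$.

\emph{An unmappable region.} Set such a $g$ to zero on an interval of length $\Delta\le1/2$. Squares with a side inside the gap are unresolved. Squares that avoid the gap, or have $h_Q\ge2\Delta$, still satisfy $\gamma(Q;\mu)\asymp h_Q^2$. Hence $r_n\asymp n^{-s/(2s+2)}+\Delta^{s+1/2}$.

\emph{Restriction sites.} Let $\mu$ consist of atoms at $(2i-1)/(2B)$, $1\le i\le B$, with masses between $1/(\kappa B)$ and $\kappa/B$. Then $\gamma(Q;\mu)\asymp h_Q^2$ for $h_Q\ge C/B$. At each dyadic length below $1/(2B)$, at least half of the intervals are empty. Hence $r_n\asymp n^{-s/(2s+2)}+B^{-s}$.

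\subsection{Decay Exponents}
For $s=2$ the transition is at $\alpha=2/3$. Reported exponents lie on both sides of it. They are about $0.5$ for mitotic chromosomes \citep{Naumova} and about $0.75$ inside contact domains \citep{Sanborn}. At $\alpha=3/4$, a rough bias slows the optimal rate from $n^{-1/3}$ to $n^{-1/4+o(1)}$. These empirical laws hold over limited ranges of distance, and our lower bound uses distances below the mean spacing of reads. It is therefore most relevant to shallow sequencing. We have not tested the algorithms numerically.

\section{Appendix}
\subsection{Lemmas and Proofs}
\subsubsection{Proof of Lemma~\ref{ratio}}
Let $m(x)=\int f^*(x,y)\mu(dy)$. Both $m$ and $Z=\int m\,d\mu$ lie in $[1/L,L]$, and differentiation under the integral gives $\|m\|_{C^s}\le L$. Since $\nu=m\mu/Z$, the function $\rho=Zf^*/(m\otimes m)$ has all the stated properties. \qed

\subsubsection{Proof of Lemma~\ref{design}}
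Rescale $Q=I\times J$ to the unit square. Let $p_i$ and $q_j$, for $i,j\le\ell$, be the monic orthogonal polynomials of $\nu|_I$ and $\nu|_J$. The roots $x_1,\dots,x_i$ of $p_i$ lie in $[0,1]$, so $|p_i|\le1$ there. Likewise $|q_j|\le1$.

By Newton's interpolation formula, a function $\phi\in C^i$ equals a polynomial of degree less than $i$ plus $p_i(x)\,\phi[x_1,\dots,x_i,x]$, where the brackets denote a divided difference. Orthogonality gives
\[
\frac{\int\phi\,p_i\,d\nu}{\int p_i^2\,d\nu}=\frac{\int p_i(x)^2\,\phi[x_1,\dots,x_i,x]\,\nu(dx)}{\int p_i^2\,d\nu}.
\]
By the Hermite--Genocchi formula, the right side is the integral of $\phi^{(i)}/i!$ against a probability measure that does not depend on $\phi$. Apply this in each variable. For $i+j\le\ell$, the coefficient of $p_i\otimes q_j$ in the projection of $\phi(x,y)$ is an average of $\partial_x^i\partial_y^j\phi/(i!j!)$.

Now take $\phi$ to be $\rho$ minus its Taylor polynomial of degree $\ell$ at a point of $Q$. In the rescaled coordinates, all derivatives of $\phi$ of order at most $\ell$ are bounded by $C\|\rho\|_{C^s}h_Q^s$. Thus $\phi$ and its projection both satisfy such a bound. Their difference is $\rho-T$. \qed

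\subsubsection{Proof of Theorem~\ref{T1}: upper bound}
In this proof write $\gamma(Q)=\gamma(Q;\nu)$. By Lemma~\ref{ratio}, it is within a factor $L^4$ of $\gamma(Q;\mu)$.

\emph{Step 1: a fixed square.} Let $Q=I\times J$ have $\gamma(Q)>0$. Let $e_i$ and $e_j'$, for $i,j\le\ell$, be the orthonormal polynomials of $\nu|_I$ and $\nu|_J$, extended by zero. The preceding proof shows that $e_i^2\le1/\gamma_i(I;\nu)$, and similarly for $e_j'$. Consequently $e_i^2$, $(e_j')^2$ and, for $i+j\le\ell$, $(e_i\otimes e_j')^2$ are all at most $1/\gamma(Q)$.

Each entry of the Gram matrix of $(e_i)$ or $(e_j')$ under $\nu_k$ therefore has variance at most $C/(n\gamma(Q))$. By Chebyshev's inequality, outside an event of probability at most $C/(n\gamma(Q))$,
\begin{equation}\label{gram}
\int_Ip^2d\nu_k\ge\tfrac12\int_Ip^2d\nu,\qquad \int_Jp^2d\nu_k\ge\tfrac12\int_Jp^2d\nu
\qquad(k\le4,\ \deg p\le\ell).
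\end{equation}
Let $G$ be the Gram matrix of $(e_i\otimes e_j')_{i+j\le\ell}$ under $\nu_3\otimes\nu_4$. It is a principal submatrix of a Kronecker product, so its eigenvalues are at least $1/4$ when \eqref{gram} holds. Let $T$ be as in Lemma~\ref{design}, so that $\sup_Q|T|\le C$. The coefficient vector of $\widehat\rho_Q-T$ is $G^{-1}b$, where
\[
b_{ij}=\int e_i\otimes e_j'\,dP_5-\int T\,(e_i\otimes e_j')\,d(\nu_3\otimes\nu_4).
\]
The two integrals have the same mean. The first has variance at most $C/n$ because $\rho\le L^4$. The second is an average, over cyclic shifts of the fourth subsample, of means of $\lfloor n/5\rfloor$ independent terms with bounded second moment. Its variance is also at most $C/n$.

Thus $\E|b|^2\le C/n$. Write $\widetilde\rho_Q$ for the truncation of $\widehat\rho_Q$. Its error is bounded even when \eqref{gram} fails, so Lemma~\ref{design} gives
\begin{equation}\label{fixed}
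\E\{\widetilde\rho_Q(z)-\rho(z)\}^2\le C\Big(h_Q^{2s}+\frac1{n\gamma(Q)}\Big),\qquad z\in Q.
\end{equation}

\emph{Step 2: the selected square.} Evaluating at the population minimizer shows that $\E\gamma_i(I;\nu_k)\le\gamma_i(I;\nu)$. Independence of $\nu_1,\nu_2$ and Markov's inequality then give
\begin{equation}\label{accept}
\Pr(Q\text{ is accepted})\le nh_Q^{2s}\gamma(Q).
\end{equation}
Fix $z$, and let $h(z)$ be the side of the square of $\mathcal Q_n$ containing it. The parent of that square, if it exists, is resolved. By \eqref{parent} and $s>\ell$, there is a constant $k_0$ such that its $k_0$-th ancestor $Q'$, if it exists, satisfies $nh_{Q'}^{2s}\gamma(Q')\ge4$.

By \eqref{gram}, $Q'$ is accepted outside an event of probability $Ch_{Q'}^{2s}$. When it is accepted, the selected square lies in $Q'$. Selection is independent of the fits $\widetilde\rho_Q$, so \eqref{fixed} and \eqref{accept} yield
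\[
\E\{\widehat\rho(z)-\rho(z)\}^2\le Ch_{Q'}^{2s}+C\sum_{Q:\,z\in Q\subseteq Q'}h_Q^{2s}\le Ch(z)^{2s}.
\]
If $Q'$ does not exist, then $h(z)\ge2^{-k_0}$ and the final bound follows from truncation. Integrating over $z$ gives $\E\|\widehat\rho-\rho\|_2^2\le Cr_n(\mu)^2$. Symmetrization does not increase this error.

\emph{Step 3: balancing.} Let $\widehat\rho$ now denote the symmetrized estimate. Write $\widehat f=\exp(\widehat u\oplus\widehat u)\widehat\rho$ and $f^*=\exp(u\oplus u)\rho$. For $v=\exp\widehat u$ or $v=\exp u$, the marginal equation implies $L^{-4}\le v(x)\int v\le L^4$. Integrating gives $L^{-2}\le\int v\le L^2$, and hence $L^{-6}\le v\le L^6$.

Put $d=(\widehat u-u)\oplus(\widehat u-u)$, a uniformly bounded function. Then
\[
\widehat f-f^*=f^*(\exp d-1)+\exp(\widehat u\oplus\widehat u)(\widehat\rho-\rho).
\]
Since $\widehat f$ and $f^*$ have the same marginals, $\int(\widehat f-f^*)d=0$. Multiplying the display by $d$ and integrating gives $c\|d\|_2^2\le C\|d\|_2\|\widehat\rho-\rho\|_2$. Substituting back, $\|\widehat f-f^*\|_2\le C\|\widehat\rho-\rho\|_2$. \qed

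\subsubsection{Proof of Theorem~\ref{T1}: lower bound}\label{assouad}
For each $Q=I\times J\in\mathcal Q_n$ with $x_I\le x_J$, choose monic polynomials $p,q$ attaining $\gamma(Q;\mu)$. We may assume that their roots lie in $[0,1]$, since projecting a complex root onto $[0,1]$ does not increase the modulus of the polynomial there.

Fix two nonzero smooth functions with disjoint compact supports in $(0,1)$. In their span choose $\psi,\psi'$ of unit $L^2$ norm with $\int_0^1p\psi=\int_0^1q\psi'=0$. By compactness, $p\psi$ and $q\psi'$ have $L^2$ norms bounded below and derivatives of order at most $\ell+1$ bounded above, by constants depending only on $s$. Let $u_Q$ be the sum of
\[
\epsilon h_Q^s\,(p\psi)\Big(\frac{x-x_I}{h_Q}\Big)\,(q\psi')\Big(\frac{y-x_J}{h_Q}\Big)
\]
and its transpose. These functions are symmetric, have zero marginals and disjoint supports, and satisfy $\|u_Q\|_{C^s}\le C\epsilon$. Hence $f_\sigma=1+\sum_Q\sigma_Qu_Q$ belongs to $\mathcal H(s,L)$ for all signs $\sigma_Q$, provided $\epsilon$ is a small constant.

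We have $\|u_Q\|_2^2\ge c\epsilon^2h_Q^{2s+2}$. This includes the case $I=J$, where the cross term is a square. Since $Q$ is unresolved,
\[
\int u_Q^2\,d(\mu\otimes\mu)\le C\epsilon^2h_Q^{2s}\gamma(Q;\mu)\le C\epsilon^2/n.
\]
The square root of the density in \eqref{model} is $\sqrt{f_\sigma}$ divided by its norm in $L^2(\mu\otimes\mu)$, and $f_\sigma\ge1/L$. So changing one sign moves the law of a read by squared Hellinger distance at most $C\epsilon^2/n$. For small $\epsilon$, Assouad's lemma gives the bound $c\,r_n(\mu)^2$. \qed

\subsubsection{Proofs of Theorems~\ref{T2} and~\ref{T4}}
Put $\bar s=\min(s,1)$ and $a=\min\{s/(2s+2),1-\alpha\}$, so that $0<a<\bar s/2$. Write $t=|x-y|$. We first analyze the last two steps of Algorithm~\ref{A2}.

\begin{lemma}\label{sieve}
Let $f^*\in\mathcal P(s,\alpha,L)$. Let $m>0$ have bounded $C^s$ norm on each half of $[0,1]$, with $|\log m|\le\log(4L\kappa^2)$, and put $\rho=f^*/(m\otimes m)$. Suppose a random finite nonnegative measure $R$ has mean density $\bar R$, and that
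\begin{align}
|\bar R-\rho|&\le Ct^{-\alpha}(1+nt)^{-\bar s/2},\label{bias}\\
\sum_k\Var\int\phi_k\,dR&\le\frac Cn\Big\|\sum_k\phi_k^2\Big\|_\infty\label{variance}
\end{align}
for every finite family of bounded functions $\phi_k$. Then Steps 4 and 5 give $\E\|\widehat f-f^*\|_\Omega^2\le Cn^{-2a}$.
\end{lemma}

\begin{proof}
We use $\sum_ke_k^2\le CD$ and $D^2/n\asymp D^{-2s}\le n^{-2a}$. Since $t^{-\alpha}\le t^{a-1}$, each row and column integral of $|\bar R-\rho|$ is at most
\begin{equation}\label{rows}
C\int_0^\infty t^{a-1}(1+nt)^{-\bar s/2}dt\le Cn^{-a}.
\end{equation}
As $\rho$ is bounded below, it follows that $\int(v\oplus v)^2\bar R\ge2c\|v\|_2^2$ on $V$ for large $n$. Apply \eqref{variance} to the functions $(e_j\oplus e_j)(e_k\oplus e_k)$. By Chebyshev's inequality for the Frobenius norm, outside an event of probability $CD^2/n$ we have $\int(v\oplus v)^2dR\ge c\|v\|_2^2$ for all $v\in V$. In that case $F$ is uniformly strongly convex on the feasible set.

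Let $u=\log m$, and choose $u_D\in V$ with $\|u-u_D\|_\infty\le CD^{-s}$. It is feasible for large $n$. Under strong convexity, $F(\widehat u)\le F(u_D)$ implies $\|\widehat u-u_D\|_2\le C\|\nabla F(u_D)\|_2$. Because $f^*$ has uniform marginals,
\[
\langle\nabla F(u_D),v\rangle=\int(v\oplus v)\exp(u_D\oplus u_D)\,dR-\int(v\oplus v)f^*.
\]
By \eqref{rows}, the mean of this expression is at most $C(n^{-a}+D^{-s})\|v\|_2$ in absolute value. By \eqref{variance}, its variances at $v=e_k$ sum to at most $CD/n$. Since $\widehat u$ is always bounded, we conclude that $\E\|\widehat u-u\|_2^2\le Cn^{-2a}$.

Next, $\widehat\rho$ has integrated variance at most $CD^2/n$. Its mean is the projection of $\bar R$ onto $V\otimes V$, which acts separately on each grid square. For large $n$, the squares meeting $\Omega$ lie in $\{t\ge\delta/2\}$. On each of them $\rho$ has bounded $C^s$ norm and $|\bar R-\rho|\le Cn^{-\bar s/2}$. Thus $\E\|\widehat\rho-\rho\|_\Omega^2\le Cn^{-2a}$. Finally, $\rho$ is bounded on $\Omega$, so
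\[\|\widehat f-f^*\|_\Omega\le C\|\widehat\rho-\rho\|_\Omega+C\|\widehat u-u\|_2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Running out of reads adds at most $Ce^{-cn}$ to the risk, so we treat the subsamples as independent Poisson processes. Absorb the normalizing constant into $g$. Then the reads have density $f=(g\otimes g)f^*$ with $\kappa^{-2}\le g\le\kappa^2$. Define
\[
m(x)=\int_{A(x)}f^*(x,y)g(y)\,dy,\qquad \lambda=gm,\qquad \rho=\frac{f^*}{m\otimes m}=\frac{f}{\lambda\otimes\lambda}.
\]
The anchor is at distance at least $1/4$ from $x$, so $m$ satisfies the hypotheses of Lemma~\ref{sieve}. The counts $M'$ and $M''$ come from Poisson processes with intensity $N\lambda$, where $c\le\lambda\le C$. Write $\lambda(I)=\int_I\lambda$.

We use two elementary facts. First, the average of $|x-y|^{-\alpha}$ over a dyadic square is at most $C$ times its value at any point of that square. Second, a Poisson variable $M$ with mean $\Lambda$ satisfies
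\begin{equation}\label{recip}
\E(M+1)^{-1}=(1-e^{-\Lambda})/\Lambda,\qquad \E(M+1)^{-k}\le k!\,\Lambda^{-k}.
\end{equation}

\emph{The mean.} Let $(x,y)\in Q=I\times J\in\mathcal W$. For large $n$ we have $h_Q\le1/2$. The parent of $Q$ violates the defining inequality, so $Nh_Q>1/2$ and $1+Nt\le4(Nh_Q)^2+4Nh_Q$. Hence
\[(Nh_Q)^2\le1+Nt\le12(Nh_Q)^2.\]
By \eqref{recip},
\[
\bar R(x,y)=\big(1-e^{-N\lambda(I)}\big)\big(1-e^{-N\lambda(J)}\big)\frac{\int_Q\rho\,(\lambda\otimes\lambda)}{\lambda(I)\lambda(J)}.
\]
The last factor is a weighted average of $\rho$ over $Q$. If $Nt\le100$, then \eqref{bias} holds because $\bar R$ and $\rho$ are both at most $Ct^{-\alpha}$. If $Nt>100$, then $h_Q\le t/9$. The oscillation of $\rho$ on $Q$ is then at most $Ct^{-\alpha}(h_Q/t)^{\bar s}\le Ct^{-\alpha}(Nt)^{-\bar s/2}$, and both exponentials are at most $\exp(-c\sqrt{Nt})$. This proves \eqref{bias}.

\emph{The variance.} Put $U_I=N|I|/(M'(I)+1)$ and $U'_J=N|J|/(M''(J)+1)$. For bounded $\psi$, let
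\[
S_\psi=\frac1N\sum_{Q=I\times J\in\mathcal W}U_IU_J'\sum_{(X,Y)\in Q}\psi(X,Y),
\]
where the inner sum is over the first subsample. We claim that
\begin{equation}\label{varS}
\Var S_\psi\le\frac CN\int\psi^2f.
\end{equation}
By \eqref{recip}, the weights have bounded second moments. So the expected conditional variance given the weights satisfies this bound.

The conditional mean is $H=\sum_QU_IU'_J\int_Q\psi f$. Adding a point at $x\in I$ to $M'$ changes $U_I$ by at most $N|I|/(M'(I)+1)^2$, whose root mean square is at most $C/(N|I|)$. By the inequalities of Minkowski and Cauchy--Schwarz, the mean squared change in $H$ is at most
\[
\frac C{N^2}\Big(\sum_{Q:\,x\in I}\frac{\int_Q|\psi|f}{|I|}\Big)^2
\le\frac C{N^2}\Big(\sum_{Q:\,x\in I}\frac{\int_Qf}{|I|}\Big)\Big(\sum_{Q:\,x\in I}\frac{\int_Q\psi^2f}{|I|}\Big).
\]
The first sum on the right is at most $C\int_0^1|x-y|^{-\alpha}dy\le C$. The second integrates over $x$ to $\int\psi^2f$. The same argument applies to $M''$, and the Poisson Poincar\'e inequality proves \eqref{varS}.

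Now $\int\phi\,dR=S_{\bar\phi}$, where $\bar\phi$ is the average of $\phi$ on each square of $\mathcal W$. Jensen's inequality and \eqref{varS} give \eqref{variance}. Lemma~\ref{sieve} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
For the lower bound, fix $g$ and repeat Section~\ref{assouad} using only squares contained in $\Omega$. They have side of order $n^{-1/(2s+2)}$ and total area bounded below.

If $g$ is known, let $R$ put mass $1/\{ng(X)g(Y)\}$ at each read. Lemma~\ref{sieve} applies with a constant $m$ and $\bar R=\rho$.

If $g$ is Lipschitz, replace $\mathcal W$ by a uniform dyadic grid of side $h\asymp n^{-1/2}$. Let $R$ put mass $U_IU_J'/N$ at each read of the first subsample in $I\times J$. The function $\lambda$ is now $\bar s$-H\"older on each half of $[0,1]$. Hence $\bar R=\rho\{1+O(h^{\bar s})\}$, which implies \eqref{bias}. The proof of \eqref{varS} holds for any dyadic partition, and here $\int\phi\,dR=S_\phi$. So Lemma~\ref{sieve} applies again.
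\end{proof}

\subsubsection{Proof of Theorem~\ref{T3}}
The term $n^{-s/(s+1)}$ follows from Theorem~\ref{T4}. For the other term we need the following lemma. In its application, $g_j$ is the bias of a short interval, $\xi_j$ controls the extra contacts of that interval, and $g_j\xi_j$ controls how many of them are observed.

\begin{lemma}\label{moments}
Let $K\ge1$ be an integer, $d=2K+1$, and $G=(\kappa^{-1/2},\kappa^{1/2})$. There are $\theta_0>0$ and finitely supported probability measures $\pi_\theta$, for $|\theta|\le\theta_0$, on
\[
\Sigma_\theta=\Big\{(g,\xi)\in G^d\times(-1,1)^d:\ \sum_j\xi_j=\theta\Big\}
\]
such that the joint moments of $(g_j,g_j\xi_j)_{j\le d}$ of total degree at most $2K$ do not depend on $\theta$.
\end{lemma}

\begin{proof}
Put $z_j=g_j\xi_j$. Suppose a polynomial in $(g,z)$ of degree at most $2K$ vanishes on $\Sigma_0$. This set contains an open piece of the graph $z_1=-g_1\sum_{j\ge2}z_j/g_j$. Over the field of rational functions in the variables other than $z_1$, the polynomial is therefore divisible by
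\[
\Pi=\sum_{j=1}^dz_j\prod_{i\ne j}g_i .
\]
As a polynomial in $z_1$, $\Pi$ has coprime coefficients. By Gauss's lemma the divisibility holds in $\mathbb R[g,z]$. Since $\deg\Pi=d>2K$, the polynomial is zero.

Let $\Phi(g,\xi)\in\mathbb R^p$ list the nonconstant monomials in $(g,z)$ of degree at most $2K$. We have shown that $\Phi(\Sigma_0)$ lies in no affine hyperplane. Choose $p+1$ points of $\Sigma_0$ with affinely independent images, and let $\pi_0$ be uniform on them. Add $\theta$ to the coordinate $\xi_1$ of each point. For small $\theta$ the new points lie in $\Sigma_\theta$. The barycentric coordinates of $\int\Phi\,d\pi_0$ with respect to their images are continuous in $\theta$, so they remain positive. They define $\pi_\theta$.
\end{proof}

Fix $K\ge2/\eta$. Constants below may depend on $K$.

\emph{Step 1: a base map.} Let $k(t)$ be proportional to $|\sin(\pi t/2)|^{-\alpha}$, with $\int_{-1}^1k=1$. Set
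\[
f_0(x,y)=1-\epsilon+\epsilon\{k(x-y)+k(x+y)\}.
\]
Since $k$ is even and $2$-periodic, $f_0$ is an SDSD and $\int f_0(x,y)\cos\pi y\,dy=c_0\cos\pi x$ for a constant $c_0$. Also $|x-y|\le x+y\le2-|x-y|$. Thus, for a small fixed $\epsilon>0$, we have $f_0\in\mathcal P(s,\alpha,L_0)$ with $L_0<L$, and $f_0\asymp|x-y|^{-\alpha}$.

For small constants $c_1,c_2>0$, put
\[
w=1/\lceil c_1^{-1}n^{1+1/K}\rceil,\qquad \tau=c_2w^{1-\alpha},\qquad \theta=\theta_0/2,\qquad\sigma=\theta\tau .
\]
Let $\chi(x)=1+\sigma\cos\pi x$. The marginal of $(\chi\otimes\chi)f_0$ is $1-\sigma\zeta$, where
\[\zeta(x)=-(1+c_0)\cos\pi x-\sigma c_0\cos^2\pi x .\]
We will restore the missing marginal $\sigma\zeta$ with contacts of range at most $2w$.

\emph{Step 2: two priors.} Divide $[0,1]$ into blocks $B_b$ of length $w$, and each block into $d$ equal intervals $B_{bj}$. Let $\varphi_{bj}$ be a rescaling of a fixed smooth probability density, supported inside $B_{bj}$. Let $(\beta_b)$ be a smooth partition of unity, with $\beta_b$ supported within distance $w$ of $B_b$ and $|\beta_b^{(i)}|\le C_iw^{-i}$. Put $\omega_b=\beta_b\zeta$ and
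\[
S_{bj}=\omega_b\otimes\varphi_{bj}+\varphi_{bj}\otimes\omega_b-\Big(\int\omega_b\Big)\varphi_{bj}\otimes\varphi_{bj}.
\]
This kernel is symmetric, and its marginal is $\omega_b$ for every $j$. It vanishes unless $|x-y|\le2w$ and one coordinate lies in $B_{bj}$. Its derivatives of order $i$ are $O(w^{-1-i})$, and its $L^1$ norm is $O(w)$.

Let $\chi_b$ be the value of $\chi$ at the center of $B_b$. Draw the vectors $(g_{bj},\xi_{bj})_{j\le d}$ independently over $b$, from $\pi_0$ under $H_0$ and from $\pi_{\theta/\chi_b^2}$ under $H_1$. Let $g$ equal $g_{bj}$ on $B_{bj}$. The maps and biases are
\begin{align*}
H_0:\quad&f^*=f_0+\tau\sum_{b,j}\xi_{bj}S_{bj},&&\text{with bias }g,\\
H_1:\quad&f^*=(\chi\otimes\chi)f_0+\tau\sum_{b,j}\chi_b^2\,\xi_{bj}S_{bj},&&\text{with bias }g/\chi.
\end{align*}
The added term has marginal $0$ under $H_0$ and $\tau\theta\sum_b\omega_b=\sigma\zeta$ under $H_1$. Both maps therefore have exactly uniform marginals.

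At most two kernels $S_{bj}$ are nonzero at any point. So the added term has derivatives of order $i\le\ell+1$ bounded by $Cc_2w^{-\alpha-i}$, and its absolute value is at most $Cc_2f_0$. It vanishes for $|x-y|>2w$. For small $c_2$ and large $n$, both maps thus belong to $\mathcal P(s,\alpha,L)$, and both biases belong to $\mathcal G(\kappa)$.

\emph{Step 3: the priors cannot be distinguished.} Give the observer a Poisson process whose intensity is $2\kappa^2n$ times $f^*$ times the biases at the two coordinates. Its total mass is at least $2n$. With probability tending to one, it supplies $n$ independent reads from \eqref{model}. Under $H_0$ the intensity is
\[
\Lambda=2\kappa^2n\,(g\otimes g)\Big(f_0+\tau\sum_{b,j}\xi_{bj}S_{bj}\Big).
\]
Under $H_1$ it has the same form, except that $S_{bj}$ is multiplied by $\chi_b^2/(\chi\otimes\chi)$, which is $1+O(w)$ on its support. Dropping this factor changes the intensity by $O(nw)=o(1)$ in $L^1$, and so changes the law by $o(1)$ in total variation. It remains to compare the two mixtures of processes with intensity $\Lambda$.

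Change the prior one block at a time, conditioning on the parameters of all other blocks. The parameters of block $b$ affect $\Lambda$ only on the set $E_b=\{x\in B_b\text{ or }y\in B_b\}$. With $z_{bj}=g_{bj}\xi_{bj}$,
\[
(g\otimes g)\,\xi_{bj}S_{bj}=z_{bj}\Big\{(g\omega_b)\otimes\varphi_{bj}+\varphi_{bj}\otimes(g\omega_b)-g_{bj}\Big(\int\omega_b\Big)\varphi_{bj}\otimes\varphi_{bj}\Big\}.
\]
Hence $\Lambda(x,y)$ is a polynomial of degree at most two in $(g_{bj},z_{bj})_{j\le d}$. Moreover, $0\le\Lambda\le Cnf_0$, so $\int_{E_b}\Lambda\le Cnw$.

Outside $E_b$, the process is independent of its restriction to $E_b$ and has the same law under both priors. On $E_b$, the density of an ordered configuration of $i$ points $P_1,\dots,P_i$ is
\[
\sum_{r\ge0}\frac{(-1)^r}{r!\,i!}\Big(\int_{E_b}\Lambda\Big)^r\prod_{l=1}^i\Lambda(P_l).
\]
Terms with $i+r\le K$ are polynomials of degree at most $2K$. By Lemma~\ref{moments}, they have the same expectation under both priors. The remaining terms have total $L^1$ norm at most $\sum_{q>K}(2Cnw)^q/q!\le C'(nw)^{K+1}$. Summing over the $1/w$ blocks, the total variation distance between the mixtures is at most
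\[C'n^{K+1}w^K+o(1)\le C'c_1^K+o(1),\]
which is below $1/2$ for small $c_1$.

\emph{Step 4: the targets are separated.} For large $n$, the restriction of $f^*$ to $\Omega$ is $f_0$ under $H_0$ and $f_1=(\chi\otimes\chi)f_0$ under $H_1$. We have $\chi\otimes\chi=1+\sigma(\cos\pi x+\cos\pi y)+O(\sigma^2)$, and $\cos\pi x+\cos\pi y$ is not constant on $\Omega$. The lines spanned by $f_0$ and $f_1$ in $L^2(\Omega)$ therefore make an angle of at least $c\sigma$.

By the triangle inequality for angles, no function has loss $\inf_t\|t\widetilde f-f_i\|_\Omega^2$ below $c'\sigma^2$ for both $i=0$ and $i=1$. Choosing the target with the smaller loss turns any estimator into a test. By Step 3, the two error probabilities of this test sum to at least $1/2-o(1)$. The worst-case risk is therefore at least
\[c\sigma^2\ge c'n^{-2(1-\alpha)(1+1/K)}\ge c'n^{-2(1-\alpha)-\eta}.\]
This proves both assertions of Theorem~\ref{T3}. \qed

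\subsection{Classical Results}\label{classical}
\emph{Existence of the balanced density} \citep{Hobby}. If $\rho$ is measurable on $[0,1]^2$ and bounded away from $0$ and $\infty$, there are positive functions $v,v'$ such that $(v\otimes v')\rho$ has uniform marginals. They are unique almost everywhere, up to reciprocal constant factors. For symmetric $\rho$, uniqueness allows the choice $v=v'$.

\emph{Assouad's lemma} \citep[Theorem 2.12]{Tsybakov}. Let $f_\sigma=f+\sum_k\sigma_ku_k$, with orthogonal $u_k$ and signs $\sigma_k$. Suppose that changing one sign moves the law of one observation by squared Hellinger distance at most $1/n$. Then every estimator based on $n$ independent observations has $\max_\sigma\E\|\widetilde f-f_\sigma\|^2\ge c\sum_k\|u_k\|^2$, for an absolute constant $c>0$.

\emph{Poisson Poincar\'e inequality} \citep[Theorem 18.7]{Last}. If $M$ is a Poisson process with intensity measure $\Lambda$ and $H(M)$ is square integrable, then
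\[\Var H(M)\le\int\E\{H(M+\delta_x)-H(M)\}^2\,\Lambda(dx).\]

\end{document}
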